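\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[boxed,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}

\title{The Exact Sample Threshold for\\ Efficient Sparse Polynomial Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f:\{-1,1\}^n\rightarrow\mathbb{R}$ be a linear combination of a fixed number $s$ of parity functions. We determine when $f$ can be learned in polynomial time from $O(n)$ noiseless uniform samples, and we find the leading constant. The threshold is $n/\gamma$, where the \textit{sign rate} $\gamma$ is a rational number given by a min-max formula. Above the threshold, repeated Gaussian elimination recovers $f$. Below it, recovering $f$ is as hard as learning parity with noise (LPN) at noise rate $n^{-1/2}$.

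We then evaluate the formula on the classes studied by Kocaoglu, Shanmugam, Dimakis and Klivans. For positive coefficients, for linearly independent parities, and for their unique sign property, the threshold is exactly $2^{s-1}n$. Assuming LPN is hard, the $2^{s+1}n$ samples with which their algorithm locates the parities can therefore be reduced by a factor of four and no more, although $O(sn)$ samples determine $f$. For coefficients in general position the threshold is $n$.
\end{abstract}

\section{Introduction}
A polynomial with $s$ terms on the Boolean hypercube is determined by few random samples. Compressed sensing recovers it from $O(ns^2)$ samples \cite{NS12}, and in fact from $O(ns)$ \cite{CP11}, but takes time exponential in $n$. Kocaoglu, Shanmugam, Dimakis and Klivans \cite{KSDK14} obtained running time $\poly(n,2^s)$ under the \textit{unique sign property}, which says that some value of $f$ reveals the signs of all its parities. The property holds when the coefficients are in general position, when the parities are linearly independent, and when the coefficients are positive. Their algorithm, LearnBool, draws $2^{s+1}n$ samples in its first stage and keeps only those with the largest label. They close by asking whether the sample complexity of the compressed sensing approach \cite{SK12} can be reached in time polynomial in $n$.

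It is natural to expect that the discarded samples can be put to use, since they carry almost all of the information. We determine exactly how useful they are to an efficient algorithm. Write $f(x)=g(Ax)$, where $A$ is a binary matrix whose rows form a basis for the parities of $f$. We call $g$ the \textit{template} of $f$. It records the coefficients and the linear dependencies among the parities, and it does not depend on $n$. In Section \ref{sec:def} we attach to it a number $\gamma(g)\in[0,1]$, the \textit{sign rate}. It counts the signs that a sample reveals, per unknown parity, at the hardest stage of learning. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix a template $g$ and a constant $\alpha>0$. a) If $\alpha\gamma(g)>1$, then every polynomial with template $g$ is learned with high probability from $\alpha n$ samples in time $O(n^3)$, by an algorithm that is told only $s$. b) If $\alpha\gamma(g)<1$ and LPN is hard at noise rate $n^{-1/2}$, then no polynomial time algorithm learns a random polynomial with template $g$ from $\alpha n$ samples with non-negligible probability, even if it is told $g$.
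\end{theorem}

This noise rate is the one commonly used for public key encryption, following Alekhnovich \cite{Ale03}. Say that a class has \textit{threshold} $\alpha n$ if, for every $\epsilon>0$, it can be learned in polynomial time from $(1+\epsilon)\alpha n$ samples but not from $(1-\epsilon)\alpha n$ samples. Computing sign rates gives the following.

\begin{theorem}\label{thm:classes}
Fix $s\ge1$ and assume that LPN is hard at noise rate $n^{-1/2}$. The $s$-sparse polynomials with the unique sign property have threshold $2^{s-1}n$. So do those with linearly independent parities, and so do those with positive coefficients. Those with coefficients in general position have threshold $n$.
\end{theorem}

The hard example for the first three classes is the plain sum of $s$ random parities. On it, an efficient algorithm gains nothing, to first order, from the samples whose label is not $\pm s$. In particular, no bound of the form $n\cdot\poly(s)$ can be attained in polynomial time.

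Stronger forms of the LPN assumption give more. If LPN with small constant noise is exponentially hard, the running time jumps from cubic to $2^{\Omega(n)}$ at the threshold. If LPN is hard at noise rate $n^{-\beta}$ for some $\beta>1/2$, the lower bound $2^{s-1}n$ persists for $s$ up to a constant multiple of $\log n$. If it is hard for every $\beta<1$, there is a dichotomy: each template is either learnable from $(1+o(1))2^{s-1}n$ samples or requires $n^{2-o(1)}$ samples.

Our hard instances have parities of large degree, so they do not bear on the hypergraph sketching application of \cite{KSDK14}. We also do not rule out sample bounds of degree two or more in $n$.

\subsection{Approach and Related Work}
Our algorithm extends the first stage of LearnBool. A label, together with the parities recovered so far, may force the signs of some products of the remaining parities. Each forced sign is a linear equation over $\F$. We solve for the subspace of parities that receives the most equations per dimension, and repeat.

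The main contribution is the converse: when no subspace receives enough equations, an LPN instance can be hidden in the unknown parities. There are two obstacles. First, LPN samples are noisy, while the labels we produce must be exact. We combine LPN samples so that a single error moves the hidden sign pattern to another pattern with the same value of $f$. Second, our samples must satisfy the forced linear equations although we do not know the LPN secret. We show that a block of random coordinates absorbs these equations. This works up to the same sample size at which Gaussian elimination begins to succeed, which is why the two bounds meet.

The lower bounds that we know of for this problem are information theoretic. Haviv and Regev \cite{HR16} showed that $\Omega(s(n-\log s))$ samples are needed for Boolean valued $s$-sparse functions, and Ye \cite{Ye26} observed that $\Theta(ns)$ is tight for them. Gaps between the sample sizes of efficient and of unrestricted learners go back to \cite{DGR99}. Recently, Vardi \cite{Var26} derived hardness of learning juntas from lattice assumptions, in the distribution free model.

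The closest work to our reduction concerns parities with structured noise. Arora and Ge \cite{AG11} introduced that model and solved many cases by linearization, using polynomially many samples. Golowich, Moitra and Rohatgi \cite{GMR24} and Li, Mao and Zhou \cite{LMZ25} reduced LPN to certain kinds of dependent noise. Those reductions place no limit on the number of samples, so they cannot apply to a problem that LearnBool solves. We borrow two ideas from \cite{GMR24}: shaping the noise by taking linear combinations of samples (see also \cite{ACPS09}), and finding the distribution of the combinations by a perturbation argument. Conditioning on the errors being spread over different blocks is a familiar step in reductions to LPN with regular noise \cite{LWYY24}. Hiding an instance of smaller dimension in order to prove hardness for linearly many samples was used for learning with errors in \cite{DMQ13,MP13}. Finally, thresholds obtained by optimizing a first moment bound over subspaces appear in the study of random linear codes \cite{MRRSW20}, and our rank computations are of that kind.

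\section{Definitions}\label{sec:def}
We identify $\{-1,1\}^n$ with $\F^n$, so that a parity function is $\chi_p(x)=(-1)^{p\cdot x}$ with $p\in\F^n$. A polynomial $f=\sum_i c_i\chi_{p_i}$ is $s$-sparse if it has at most $s$ terms. We take the $c_i$ to be nonzero rationals and $f$ to be non-constant. The coefficients are in \textit{general position} if no nontrivial combination of them with weights in $\{0,1,-1\}$ vanishes. The \textit{rank} $r\le s$ of $f$ is the dimension of the span of the $p_i$. Logarithms are to base two.

\begin{definition}
A template of rank $r$ is a polynomial $g$ on $\F^r$ whose parities span $\F^r$. A polynomial $f$ on $\F^n$ has template $g$ if $f(x)=g(Ax)$ for some $A\in\F^{r\times n}$ of rank $r$.
\end{definition}

Every $f$ has a template, unique up to a change of basis, and the parities of $f$ span the row space of $A$. The points $u=Ax$ of $\F^r$ correspond one to one to the sign patterns that these parities can assume. Thus $f$ has the unique sign property if $g$ takes some value exactly once. LearnBool uses the case in which this value is the maximum. Theorem \ref{thm:classes} holds for both versions.

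\begin{definition}
Let $W\subseteq\F^r$ be a subspace. The cell and the ambiguity space of a point $u\in\F^r$ are
\[
C_W(u)=\{v\in u+W: g(v)=g(u)\},\qquad D_W(u)=\mathrm{span}\{v+v':v,v'\in C_W(u)\}\subseteq W .
\]
\end{definition}

Suppose a learner already knows $A$ modulo $W$. A sample $(x,f(x))$ with $Ax=u$ then tells it that $Ax$ lies in $C_W(u)$. The linear part of this information is that $Ax$ lies in the affine hull of the cell, which is $u+D_W(u)$.

\begin{definition}\label{def:rate}
For subspaces $W'\subsetneq W\subseteq\F^r$ and $u$ uniform in $\F^r$, let
\[
\rho(W,W')=\frac{\E_u\left[\dim W-\dim(W'+D_W(u))\right]}{\dim W-\dim W'} .
\]
The sign rate of $g$ is
\begin{equation}\label{eq:gamma}
\gamma(g)=\min_{W\neq0}\ \max_{W'\subsetneq W}\ \rho(W,W').
\end{equation}
\end{definition}

To pass from $A$ modulo $W$ to $A$ modulo $W'$, the learner must find $\dim W-\dim W'$ new parities. The numerator of $\rho$ is the expected number of independent linear equations that one sample gives about them. For comparison, we also define a rate that counts all the information in a label.

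\begin{definition}
The entropy rate of $g$ is
\begin{equation}\label{eq:h}
h(g)=\min_{W\ne0}\frac{H(g(u)\mid u+W)}{\dim W}
=\min_{W\ne0}\frac{\E_u\left[\dim W-\log|C_W(u)|\right]}{\dim W}.
\end{equation}
\end{definition}

A template is not invariant under any nonzero translation, so $h(g)>0$. Both rates depend only on the partition of $\F^r$ into level sets of $g$, and neither depends on the basis.

\section{Problem Setting}
A learner receives $m$ samples $(x_j,f(x_j))$, with the $x_j$ independent and uniform in $\F^n$. It must output the parities and coefficients of $f$. Our upper bounds hold for every $A$, and the learner is told only $s$. Our lower bounds hold for a \textit{random polynomial with template $g$}, meaning that $A$ is uniform among matrices of rank $r$, and the learner may depend on $g$. Except in Theorems \ref{thm:reduction} and \ref{thm:growing}, the template is fixed as $n\rightarrow\infty$, and hidden constants may depend on $s$ and $\epsilon$.

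We first record what is possible with unlimited time.

\begin{theorem}\label{thm:info}
Fix $g$ and $\epsilon\in(0,1)$. With unlimited time, every polynomial with template $g$ can be learned from $(1+\epsilon)n/h(g)$ samples with probability $1-o(1)$. With $(1-\epsilon)n/h(g)$ samples, any learner recovers a random polynomial with template $g$ with probability $o(1)$.
\end{theorem}
\begin{proof}
See Section \ref{app:info}.
\end{proof}

\textbf{Hardness Assumptions:} An LPN sample with secret $\sigma\in\F^k$ and noise rate $\eta$ is a pair $(a,a\cdot\sigma+e)$, where $a$ is uniform in $\F^k$ and $e$ is an independent bit that equals $1$ with probability $\eta$. The task is to find a uniformly random $\sigma$ from independent samples. A probability is \textit{non-negligible} if it is at least inverse polynomial for infinitely many dimensions.

\begin{itemize}
\item \textit{LPN$(\beta)$}, for a rational $\beta\in[1/2,1)$: no polynomial time algorithm finds $\sigma$ with non-negligible probability at noise rate $1/\lceil k^\beta\rceil$.
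\item \textit{Exponential LPN}: for every $C$ there is a $c>0$ such that, for every sufficiently small rational constant $\eta>0$, no algorithm running in time $2^{c\eta k}$ finds $\sigma$ from $Ck$ samples with probability $2^{-c\eta k}$ for infinitely many $k$.
\end{itemize}

Theorems \ref{thm:main} and \ref{thm:classes} use only LPN$(1/2)$, and only with $O(k)$ samples. Exponential LPN says that information set decoding \cite{Pra62} is optimal up to a constant factor in the exponent.

\section{Algorithm and Guarantees: Above the Threshold}
Algorithm \ref{alg:peel}, which we call \textit{PeelBool}, recovers $A$ modulo the members of a decreasing chain of subspaces. It knows neither the template nor the best chain, so it tries all of them and tests the results on a few reserved samples. The number of trials is doubly exponential in $s$ but does not depend on $n$.

\begin{algorithm}[ht]
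\KwIn{Sparsity parameter $s$ and labeled samples.}
Reserve $\lceil\sqrt n\rceil$ samples. Call the others $(x_j,y_j)$, and let $Y$ be the set of their labels.\\
\ForEach{$r\le s$, function $g':\F^r\rightarrow Y$ and chain $\F^r=W_0\supsetneq\dots\supsetneq W_\ell=0$}{
Let ${\cal L}_0$ consist of the zero map $\F^n\rightarrow\F^r/W_0$, and let ${\cal L}_1,\dots,{\cal L}_\ell$ be empty.\\
\For{$i=0,\dots,\ell-1$ and each $Z\in{\cal L}_i$}{
Let $C_j$ be the set of points $v$ in the coset $Zx_j$ with $g'(v)=y_j$. Skip $Z$ if some $C_j$ is empty.\\
Let $H_j$ be the image in $\F^r/W_{i+1}$ of the affine hull of $C_j$.\\
By Gaussian elimination, solve for a linear map $Z':\F^n\rightarrow\F^r/W_{i+1}$ with
\begin{equation}\label{eq:system}
Z'\equiv Z \pmod{W_i},\qquad Z'x_j\in H_j\ \text{ for all } j .
\end{equation}
If there are at most $2^{r^2}$ solutions, add all of them to ${\cal L}_{i+1}$.
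}
Record $g'\circ Z$ as a candidate for each $Z\in{\cal L}_\ell$.
}
\KwOut{The Fourier expansion of a candidate that agrees with all reserved samples.}
\caption{PeelBool}\label{alg:peel}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $\epsilon>0$ and an $s$-sparse template $g$ with $\gamma(g)>0$. Given $m\ge(1+\epsilon)n/\gamma(g)$ samples of any $f$ with template $g$, Algorithm \ref{alg:peel} outputs $f$ with probability $1-o(1)$ in time $O(n^2m)$.
\end{theorem}
\begin{proof}
See Section \ref{app:upper}.
\end{proof}

The proof follows the chain in which $W_{i+1}$ maximizes $\rho(W_i,\cdot)$. Maximality guarantees that the equations are spread evenly enough to leave only a bounded number of solutions. This gives part a) of Theorem \ref{thm:main}.

\section{Reduction and Guarantees: Below the Threshold}\label{sec:lower}
Fix a subspace $W\neq0$ of dimension $w$, and write $D(u)=D_W(u)$. For each $u\in\F^r$ choose vectors $t_1(u),\dots,t_r(u)$, possibly zero, such that
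\begin{equation}\label{eq:moves}
u+t_i(u)\in C_W(u)\ \text{ for all } i,\qquad \mathrm{span}\{t_1(u),\dots,t_r(u)\}=D(u).
\end{equation}
This is possible because the vectors $u+v$ with $v\in C_W(u)$ span $D(u)$.

The reduction turns a group of $r$ LPN samples into one sample of $f$. It aims at a sign pattern $\tilde u$, and the unknown errors $e_1,\dots,e_r$ make it land on $\tilde u+\sum_ie_it_i(\tilde u)$. If the group has at most one error, the label $g(\tilde u)$ is still correct. The errors do distort the distribution of the pattern, but this can be cancelled in advance.

\begin{lemma}\label{lem:mu}
Let $\eta>0$ be rational with $r\eta\le2^{-r-1}$. Let $e_1,\dots,e_r$ be independent bits of mean $\eta$, conditioned on at most one of them being $1$. There is a distribution $\mu$ on $\F^r$ such that, if $\tilde u\sim\mu$ is independent of the $e_i$, then $\tilde u+\sum_ie_it_i(\tilde u)$ is exactly uniform. It is the unique solution of a rational linear system of size $2^r$.
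\end{lemma}

The next lemma is the point at which the sign rate enters the lower bound.

\begin{lemma}\label{lem:onto}
Let $D_1,\dots,D_m$ be subspaces of $W$, and suppose that every subspace $W'\subsetneq W$ satisfies
\begin{equation}\label{eq:under}
\sum_{j=1}^m\left[w-\dim(W'+D_j)\right]\le N(w-\dim W')-\theta .
\end{equation}
Let $z_1,\dots,z_m$ be independent and uniform in $\F^N$. With probability at least $1-2^{w^2-\theta}$, the map
\[
\Psi:\mathrm{Hom}(\F^N,W)\rightarrow\prod_{j=1}^mW/D_j,\qquad \Psi(R)=(Rz_j+D_j)_{j=1}^m,
\]
is onto.
\end{lemma}

Both lemmas are proved in Section \ref{app:reduction}. Now put $N=n-r-wk$. Using a basis of $W$, write a point of $\F^n$ as a triple $(v,M,z)$, where $v\in\F^r$, $M$ is a matrix with $k$ columns, each in $W$, and $z\in\F^N$. The reduction is Algorithm \ref{alg:embed}.

\begin{algorithm}[ht]
\KwIn{The template $g$, the subspace $W$, and $rm$ LPN samples $(a_{ji},b_{ji})$, $j\le m$, $i\le r$.}
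Draw uniform linear maps $R_0:\F^N\rightarrow\F^r$ and $R_1,\dots,R_k:\F^N\rightarrow W$, and a uniform invertible $S\in\F^{n\times n}$.\\
For each $j$, draw $\tilde u_j\sim\mu$ and a uniform $z_j\in\F^N$. Set $x_j=(v_j,M_j,z_j)$, where
\begin{align*}
v_j&=\tilde u_j+\sum_{i=1}^r b_{ji}\,t_i(\tilde u_j)+R_0z_j,\\
M_j&=\sum_{i=1}^r t_i(\tilde u_j)\,a_{ji}^T+\left[R_1z_j\mid\dots\mid R_kz_j\right].
\end{align*}
Run the learner on the samples $(Sx_j,g(\tilde u_j))$.\\
Multiply each returned parity by $S^T$. Let the rows of $A'$ be the reduced row echelon basis of the span of the results.\\
Let $M^{(l)}$ have a fixed nonzero vector of $W$ in column $l$ and zeros elsewhere.\\
\KwOut{$\sigma'\in\F^k$, where $\sigma'_l=1$ exactly when $A'(0,M^{(l)},0)\ne0$.}
\caption{EmbedLPN}\label{alg:embed}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Let $g$ be a template of rank $r$, let $W\ne0$ and let $\epsilon\in(0,1)$. Suppose that
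\[
m\,\rho(W,W')\le(1-\epsilon)n\ \text{ for all } W'\subsetneq W,\qquad r(k+1)\le\epsilon n/2,\qquad r\eta\le2^{-r-1}.
\]
Suppose a learner recovers a random polynomial with template $g$ from $m$ samples in time $T$ with probability $\delta$. Then, for every secret $\sigma\in\F^k$, Algorithm \ref{alg:embed} finds $\sigma$ from $rm$ LPN samples of noise rate $\eta$ with probability at least
\begin{equation}\label{eq:success}
\tfrac12\,e^{-r^2\eta^2m}\left(\delta-2^{r^2+1}e^{-\epsilon^2n/32}\right).
\end{equation}
Its running time is $T$ plus a polynomial in $n$, $m$, $2^r$ and the bit lengths of $g$ and $\eta$.
\end{theorem}
\begin{proof}
See Section \ref{app:reduction}.
\end{proof}

The loss in (\ref{eq:success}) has exponent proportional to $\eta^2m$, because only a group with two errors does harm. Known attacks on LPN have exponent proportional to $\eta k$. Three choices of $\eta$ give three lower bounds, the first of which is part b) of Theorem \ref{thm:main}.

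\begin{theorem}\label{thm:lower}
Fix $g$ and $\alpha>0$ with $\alpha\gamma(g)<1$, and let $f$ be a random polynomial with template $g$.
\begin{enumerate}[(a)]
\item Under LPN$(1/2)$, no polynomial time algorithm learns $f$ from $\alpha n$ samples with non-negligible probability.
\item Under Exponential LPN, there is a $c'>0$ such that no algorithm running in time $2^{c'n}$ learns $f$ from $\alpha n$ samples with probability $2^{-c'n}$ for infinitely many $n$.
\item If $\gamma(g)=0$, then under LPN$(\beta)$ no polynomial time algorithm learns $f$ from $n^{2\beta}$ samples with non-negligible probability.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{app:lower}.
\end{proof}

\section{An Application: The Limits of the Unique Sign Property}
We now evaluate the sign rate. Theorem \ref{thm:classes} follows from Theorem \ref{thm:main} and the next lemma. Its upper bounds are uniform over each class, since for fixed $s$ there are only finitely many partitions into level sets.

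\begin{lemma}\label{lem:values}
Let $g$ be an $s$-sparse template of rank $r$.
\begin{enumerate}[(a)]
\item If $q$ values of $g$ are each taken exactly once, then $\gamma(g)\ge q2^{-r}$. In particular, $\gamma(g)>0$ if the parities are linearly independent or the coefficients are positive, and $\gamma(g)=1$ if the coefficients are in general position.
\item $\gamma(g)=0$ if and only if there is a $W\ne0$ with $D_W(u)=W$ for all $u$. Otherwise $\gamma(g)\ge2^{1-s}$.
\item The template $g_s(u)=\sum_{i=1}^s(-1)^{u_i}$ has $\gamma(g_s)=2^{1-s}$ and $h(g_s)\ge1/(2s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{app:values}.
\end{proof}

Part (b) says exactly how far the unique sign property can be weakened if the sample size is to stay linear. The property supplies one point whose cell is a singleton for every $W$. What is necessary and sufficient, under LPN$(1/2)$, is that for every $W\neq0$ some cell fails to affinely span its coset. Part (b) and Theorem \ref{thm:lower}(c) also give the dichotomy stated in the introduction.

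\subsection{Growing Sparsity}
LearnBool runs in polynomial time for $s=O(\log n)$. Our lower bound extends to logarithmic sparsity with the same constant.

\begin{theorem}\label{thm:growing}
Assume LPN$(\beta)$ with $\beta>1/2$, and fix $0<c<2\beta-1$ and $\epsilon\in(0,1)$. Let $2\le s\le c\log n$, where $s$ may depend on $n$. No polynomial time algorithm learns the sum of $s$ random linearly independent parities from $(1-\epsilon)2^{s-1}n$ samples with non-negligible probability. Consequently, no algorithm learns such sums for all $s$ in time $\poly(n,2^s)$ from $n\cdot\poly(s,\log n)$ samples.
\end{theorem}
\begin{proof}
See Section \ref{app:lower}.
\end{proof}

\subsection{Examples}
Table \ref{tab:ex} lists both thresholds for several templates. The entries are verified in Section \ref{app:values}. The third and fourth rows show that changing the sign of one coefficient can take the efficient sample complexity from linear to nearly quadratic. The fourth row also shows that the exponent $2$ in the dichotomy is the best possible.

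The last row is the template
\[
g_{\mathrm{ip}}(a,b)=4(-1)^{a_1}+2(-1)^{a_2}+(-1)^{a\cdot b},\qquad a,b\in\F^2 .
\]
It takes every value at least twice, so it lacks the unique sign property. PeelBool reaches its threshold by solving for two parities in a single linear system. Restricting (\ref{eq:gamma}) to hyperplanes $W'$ would give $4n$ in place of $8n/3$.

\begin{table}[ht]
\centering
\caption{Sample thresholds, for linearly independent parities $\chi_i$. The last column assumes LPN$(1/2)$ in the second row and LPN$(\beta)$ for all $\beta<1$ in the fourth.}\label{tab:ex}
\smallskip
\begin{tabular}{l||c|c}
Polynomial & Unlimited time & Polynomial time\\ \hline\hline
Coefficients in general position & $n$ & $n$\\ \hline
$\chi_1+\dots+\chi_s$ & at most $2sn$ & $2^{s-1}n$\\ \hline
$\chi_1+\chi_2+\chi_3+\chi_1\chi_2\chi_3$ & $4n$ & $4n$\\ \hline
$\chi_1+\chi_2+\chi_3-\chi_1\chi_2\chi_3$ & $3n$ & $n^{2-o(1)}$\\ \hline
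Template $g_{\mathrm{ip}}$ & $8n/3$ & $8n/3$
\end{tabular}
\end{table}

\section{Conclusions}
Assuming LPN is hard, the sign rate gives the exact linear sample complexity of efficiently learning a polynomial with any fixed template. Whenever a polynomial time algorithm succeeds with $\alpha n$ samples, repeated Gaussian elimination succeeds with $(\alpha+o(1))n$. The factor $2^s$ in the sample size of LearnBool is unavoidable for positive coefficients and for independent parities, and it disappears for coefficients in general position.

Two questions remain. One is to find the right power of $n$ for each template with $\gamma(g)=0$. The other is to reach the threshold $n/\gamma(g)$ for every template in time $\poly(n,2^s)$.

\section{Appendices}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Write $f=g\circ A$ and $\gamma=\gamma(g)$. Since $|Y|\le2^s$ and $|{\cal L}_i|\le2^{ir^2}$, the number of linear systems and the number of candidates are bounded in terms of $s$. Each system has $O(n)$ unknowns and $O(m)$ equations, because $m\ge n$. This gives the running time.

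A candidate and $f$ together depend on at most $2s$ linear forms. If they are different, they differ on at least a $2^{-2s}$ fraction of the inputs. So with probability $1-o(1)$ the reserved samples reject every wrong candidate, and it remains to show that $f$ is a candidate.

For large $n$, at least $(1+\epsilon/2)n/\gamma$ samples are not reserved. With probability $1-o(1)$ they show every value of $g$, so $g'=g$ is tried. Consider the chain in which $W_{i+1}$ maximizes $\rho(W_i,\cdot)$. By (\ref{eq:gamma}), $\rho_i:=\rho(W_i,W_{i+1})\ge\gamma$. Let $A_i$ denote $A$ modulo $W_i$. When $Z=A_i$, the set $C_j$ is the cell $C_{W_i}(Ax_j)$, and $A_{i+1}$ solves (\ref{eq:system}). We show that this system has at most $2^{r^2}$ solutions with probability $1-o(1)$. A union bound over $i$ and induction then give $A\in{\cal L}_\ell$.

Choose coordinates $x=(u,z)\in\F^r\times\F^{n-r}$ with $Ax=u$. The $u_j$ and $z_j$ are independent and uniform. Let $D_j=D_{W_i}(u_j)$. The difference of two solutions is a linear map $B(u,z)=B_1u+B_2z$ into $W_i/W_{i+1}$ such that
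\begin{equation}\label{eq:homog}
B_1u_j+B_2z_j\in(W_{i+1}+D_j)/W_{i+1}\quad\text{for all } j .
\end{equation}
At most $2^{r^2}$ maps have $B_2=0$, so it suffices to exclude the others.

Suppose $B_2$ has image $U/W_{i+1}$ of dimension $d\ge1$. Given $u_j$, the vector $B_2z_j$ is uniform in this image. Hence the $j$-th condition in (\ref{eq:homog}) holds with probability at most $2^{-X_j}$, where
\[
X_j=\dim(U+D_j)-\dim(W_{i+1}+D_j).
\]
By Definition \ref{def:rate} and the maximality of $\rho_i$,
\[
\E X_j=\rho_i\,(\dim W_i-\dim W_{i+1})-\rho(W_i,U)\,(\dim W_i-\dim U)\ \ge\ \rho_i\,d\ \ge\ \gamma d ,
\]
where the second term is read as zero if $U=W_i$. By the law of large numbers, with probability $1-o(1)$ we have $\sum_jX_j\ge(1+\epsilon/4)nd$ for each of the boundedly many $U$. Fix such $u_j$. At most $2^{r^2+nd}$ maps $B$ belong to a given $U$. The probability over the $z_j$ that one of them satisfies (\ref{eq:homog}) is therefore at most $2^{r^2-\epsilon n/4}$. Summing over $U$ completes the proof. \qed

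\subsection{Proof of Theorem \ref{thm:reduction}}\label{app:reduction}
We begin with the two lemmas of Section \ref{sec:lower}.

\subsubsection*{Proof of Lemma \ref{lem:mu}}
Under the conditioning, there is an error with probability $\tau=r\eta/(1+(r-1)\eta)\le2^{-r-1}$, and its position is uniform. The step from $\tilde u$ to $\tilde u+\sum_ie_it_i(\tilde u)$ therefore has transition matrix $P=(1-\tau)I+\tau Q$, where $Q$ is stochastic. Since $\tau\le1/4$, the matrix $P$ is invertible. Let $\pi$ be the uniform distribution, viewed as a row vector, and put
\[
\mu=\pi P^{-1}=\frac1{1-\tau}\sum_{l\ge0}\left(\frac{-\tau}{1-\tau}\right)^l\pi Q^l .
\]
The entries of $\mu$ sum to $1$, because $\mu P=\pi$ and $P$ is stochastic. Each $\pi Q^l$ is a probability vector, so for every $u$,
\[
(1-\tau)\mu(u)\ \ge\ 2^{-r}-\sum_{l\ge1}\left(\frac{\tau}{1-\tau}\right)^l=2^{-r}-\frac{\tau}{1-2\tau}\ \ge\ 2^{-r}-2\tau\ \ge\ 0 .
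\]
Thus $\mu$ is a distribution. \qed

\subsubsection*{Proof of Lemma \ref{lem:onto}}
Let $J$ be the index of the image of $\Psi$ in $\prod_jW/D_j$. Then
\[
J=|\ker\Psi|\cdot2^{\sum_j(w-\dim D_j)-Nw}.
\]
At most $2^{N\dim W'}$ maps $R$ have a given image $W'$. For such a map, $Rz_j$ is uniform in $W'$, and so it lies in $D_j$ with probability $2^{\dim D_j-\dim(W'+D_j)}$, independently for each $j$. Therefore
\[
\E J\le\sum_{W'\subseteq W}2^{\sum_j[w-\dim(W'+D_j)]-N(w-\dim W')}\le1+2^{w^2-\theta}.
\]
Here $W'=W$ contributes $1$, and each of the fewer than $2^{w^2}$ other subspaces contributes at most $2^{-\theta}$ by (\ref{eq:under}). Since $J-1$ is a nonnegative integer, $\Pr(J>1)\le2^{w^2-\theta}$. \qed

\subsubsection*{Proof of Theorem \ref{thm:reduction}}
Fix $\sigma$ and write $b_{ji}=a_{ji}\cdot\sigma+e_{ji}$. Define a linear map $A:\F^n\rightarrow\F^r$, which the reduction does not know, by
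\[
A(v,M,z)=v+M\sigma+Gz,\qquad G=R_0+\sum_{l=1}^k\sigma_lR_l .
\]
Substituting the definitions of $v_j$ and $M_j$, all terms containing $z_j$ cancel, and we get
\begin{equation}\label{eq:uj}
u_j:=Ax_j=\tilde u_j+\sum_{i=1}^re_{ji}\,t_i(\tilde u_j).
\end{equation}

\textit{Step 1: The labels are correct.} Let $E_1$ be the event that, for every $j$, at most one of $e_{j1},\dots,e_{jr}$ equals $1$. Since $r\eta\le1/4$,
\[
\Pr(E_1)\ge\left(1-r^2\eta^2/2\right)^m\ge e^{-r^2\eta^2m}.
\]
We condition on $E_1$ from now on. By (\ref{eq:moves}) and (\ref{eq:uj}), $u_j$ and $\tilde u_j$ lie in the same cell. Hence $g(\tilde u_j)=g(Ax_j)$ and $D(\tilde u_j)=D(u_j)=:D_j$. By Lemma \ref{lem:mu}, the $u_j$ are independent and uniform. They are also independent of the $z_j$ and of $G$.

\textit{Step 2: The map $\Psi$ is onto.} Fix $W'\subsetneq W$. The variables
\[
Y_j=\frac{w-\dim(W'+D_j)}{w-\dim W'}\in[0,1]
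\]
are independent with mean $\rho(W,W')$. Their sum has mean, and hence variance, at most $(1-\epsilon)n$. Bernstein's inequality gives
\[
\Pr\Big(\sum_jY_j>(1-3\epsilon/4)n\Big)\le\exp\left(-\frac{(\epsilon n/4)^2}{2(1-\epsilon)n+\epsilon n/6}\right)\le e^{-\epsilon^2n/32}.
\]
We have $N\ge n-r(k+1)\ge(1-\epsilon/2)n$. So, except with probability $2^{r^2}e^{-\epsilon^2n/32}$, condition (\ref{eq:under}) holds for all $W'\subsetneq W$ with $\theta=\epsilon n/4$. Let $E_2$ be the event that the map $\Psi$ defined by the $D_j$ and $z_j$ is onto. This event is determined by the pairs $(u_j,z_j)$. By Lemma \ref{lem:onto},
\[
1-\Pr(E_2\mid E_1)\le2^{r^2}\left(e^{-\epsilon^2n/32}+2^{-\epsilon n/4}\right)\le\Delta:=2^{r^2+1}e^{-\epsilon^2n/32}.
\]

\textit{Step 3: The inputs are uniform and independent of $A$.} Condition further on $G$ and on all $\tilde u_j$, $e_{ji}$ and $z_j$, and suppose that $E_2$ holds. Because $R_0$ is uniform, $G$ is independent of $R_1,\dots,R_k$. So these maps and the vectors $a_{ji}$ are still independent and uniform. The $l$-th columns of $M_1,\dots,M_m$ form the vector
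\begin{equation}\label{eq:column}
\Big(\sum_{i=1}^ra_{ji}(l)\,t_i(\tilde u_j)\Big)_{j=1}^m+\big(R_lz_j\big)_{j=1}^m\ \in\ W^m .
\end{equation}
By (\ref{eq:moves}), the first summand is uniform in $\prod_jD_j$. By $E_2$, the second is uniform modulo $\prod_jD_j$. They are independent, so (\ref{eq:column}) is uniform in $W^m$. Different values of $l$ use independent randomness. Hence $M_1,\dots,M_m$ are independent and uniform. Finally, by (\ref{eq:uj}),
\begin{equation}\label{eq:vj}
v_j=u_j+M_j\sigma+Gz_j .
\end{equation}

Consider the ideal experiment in which $G$ and all $u_j$, $M_j$ and $z_j$ are independent and uniform, $v_j$ is defined by (\ref{eq:vj}), and the label is $g(u_j)$. In it, the $x_j$ are independent, uniform and independent of $A$. We have shown that, given $E_1$, the joint distribution of $A$ and the labeled samples is within total variation distance $\Delta$ of the ideal one.

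\textit{Step 4: The secret is recovered.} The first $r$ columns of $A$ form the identity matrix, so $A$ has rank $r$, and $AS^{-1}$ is uniform among matrices of rank $r$. In the ideal experiment, the learner therefore receives $m$ uniform samples of the random polynomial $g\circ(AS^{-1})$, and it succeeds with probability $\delta$. Given $E_1$, it succeeds in the real experiment with probability at least $\delta-\Delta$.

When it succeeds, the returned parities span the row space of $AS^{-1}$. Their images under $S^T$ then span the row space of $A$. Since $A$ is in reduced row echelon form, $A'=A$. Thus $A'(0,M^{(l)},0)=M^{(l)}\sigma$, which is nonzero exactly when $\sigma_l=1$.

It remains to bound the time. We stop the learner after $T$ steps and reject any output with more than $2^r$ parities. The vectors $t_i(u)$ and the distribution $\mu$ are found by linear algebra from the table of $g$. The $\tilde u_j$ and $S$ are drawn exactly by rejection sampling, and we give up if this takes more than a suitable polynomial number of rounds. Giving up has probability at most $1/2$ and is independent of the values drawn. Multiplying the three probabilities gives (\ref{eq:success}). \qed

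\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:growing}}\label{app:lower}
\textit{Proof of Theorem \ref{thm:lower}:} Let $W$ attain the minimum in (\ref{eq:gamma}). Choose a rational $\epsilon\in(0,1)$ with $\alpha\gamma(g)\le1-\epsilon$, and put $k=\lfloor\epsilon n/(4r)\rfloor$. In all three cases, the first two hypotheses of Theorem \ref{thm:reduction} hold for large $n$. A given $k$ arises from boundedly many $n$, and the LPN solver picks one of them at random.

\textit{Case (a):} Take $\eta=1/\lceil\sqrt k\rceil$. Then $r\eta\le2^{-r-1}$ for large $n$, and $r^2\eta^2m=O(1)$. By (\ref{eq:success}), a non-negligible $\delta$ yields a polynomial time LPN solver with non-negligible success probability.

\textit{Case (b):} Choose $C$ with $rm\le Ck$ for large $n$, and let $c$ be the constant given by the assumption. Take a constant $\eta$ so small that the assumption applies, $r\eta\le2^{-r-1}$, and $rC\eta\log e\le c/2$. Then $e^{-r^2\eta^2m}\ge2^{-c\eta k/2}$. If $c'$ is small enough, a learner with $T=2^{c'n}$ and $\delta=2^{-c'n}$ yields, for large $n$, a solver with time at most $2^{c\eta k}$ and success probability at least $2^{-c\eta k}$.

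\textit{Case (c):} Here $\rho(W,W')=0$ for all $W'\subsetneq W$, so the first hypothesis holds for every $m$. Take $\eta=1/\lceil k^\beta\rceil$. For $m\le n^{2\beta}$ we have $r^2\eta^2m=O(1)$, and we conclude as in case (a). \qed

\medskip
\textit{Proof of Theorem \ref{thm:growing}:} We may decrease $\epsilon$ to make it rational. Apply Theorem \ref{thm:reduction} to $g_s$, with $W$ the subspace of vectors of even weight. By (\ref{eq:slice}) below, $\rho(W,W')=2^{1-s}$ for all $W'\subsetneq W$. Take $k=\lfloor\epsilon n/(4s)\rfloor=n^{1-o(1)}$ and $\eta=1/\lceil k^\beta\rceil$. Since $c<2\beta-1<\beta$,
\[
s\eta\,2^{s+1}\le n^{c-\beta+o(1)}=o(1),\qquad s^2\eta^2m\le n^{1+c-2\beta+o(1)}=o(1).
\]
Also $2^{s^2+1}e^{-\epsilon^2n/32}=2^{-\Omega(n)}$, and the reduction takes polynomial time. A given $k$ arises from only $\poly(k)$ pairs $(n,s)$, and the solver picks one at random. A non-negligible $\delta$ thus contradicts LPN$(\beta)$. For the last assertion, take $s=\lfloor c\log n\rfloor$. \qed

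\subsection{Proof of Theorem \ref{thm:info}}\label{app:info}
Write $h=h(g)$.

\textit{Upper bound:} For each guess $g'$ of the template, the learner records one function $g'\circ A'$ that agrees with the samples, if there is one. It then tests these candidates on $\lceil\sqrt n\rceil$ reserved samples, as in Algorithm \ref{alg:peel}. It suffices to show that, with probability $1-o(1)$, every function $g\circ A'$ that agrees with $(1+\epsilon/2)n/h$ samples equals $f$.

Choose coordinates $x=(u,z)$ with $Ax=u$, and write $A'x=B_1u+B_2z$. If $B_2=0$, agreement implies equality as soon as every $u\in\F^r$ has appeared. Otherwise let $W$ be the image of $B_2$, of dimension $w\ge1$. Given $u_j$, the point $A'x_j$ is uniform in $B_1u_j+W$. It has the right label with probability $p(u_j)$, where
\[
p(u)=2^{-w}\,|\{v\in B_1u+W:g(v)=g(u)\}| .
\]
The subspace $K=\{u:B_1u\in W\}$ has dimension at least $w$. On a coset of $K$, the set $B_1u+W$ is fixed, so $p(u)$ is the probability of the label $g(u)$ under one fixed distribution. Cross entropy is at least entropy, so
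\[
\E_u[-\log p(u)]\ge H(g(u)\mid u+K)\ge h\dim K\ge hw ,
\]
where the left side may be infinite. By the law of large numbers, with probability $1-o(1)$ we have $\prod_jp(u_j)\le2^{-(1+\epsilon/4)nw}$ for each of the boundedly many pairs $(B_1,W)$. A union bound over the at most $2^{nw}$ choices of $B_2$ finishes the argument.

\textit{Lower bound:} Let $W$ attain the minimum in (\ref{eq:h}), and let $w=\dim W$. Put $u_j=Ax_j$ and
\[
I=\sum_{j=1}^m\left(w-\log|C_W(u_j)|\right),\qquad \theta=(1-\epsilon/2)nw .
\]
For $A$ of rank $r$ we have $\E I=mhw\le(1-\epsilon)nw$, so $I\le\theta$ with probability $1-o(1)$.

Now let $A$ be uniform among all $r\times n$ matrices. It has rank $r$ with probability $1-o(1)$. Fix the $x_j$, the coins of the learner, and $A$ modulo $W$. This leaves $2^{nw}$ equally likely matrices, and it fixes the cosets $u_j+W$. The number $2^{-I}$ is the probability of obtaining the observed labels from independent uniform points of these cosets. Hence at most $2^\theta$ label sequences have $I\le\theta$. Each sequence leads to one output. An output is correct for at most $2^{r^2}$ matrices of rank $r$, since it determines their row space. So the probability that $A$ has rank $r$, that $I\le\theta$, and that the learner is correct is at most $2^{\theta+r^2-nw}=o(1)$. \qed

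\subsection{Proof of Lemma \ref{lem:values} and Verification of Table \ref{tab:ex}}\label{app:values}
\textit{Part (a):} If $g(u)$ is taken only at $u$, then $D_W(u)=0$ for every $W$. Hence $\rho(W,0)\ge q2^{-r}$ for every $W\neq0$. The following observations are essentially those of \cite{KSDK14}. With positive coefficients, the maximum is taken only at $u=0$. With independent parities every sign pattern occurs, so the maximum and the minimum are each taken once. With coefficients in general position, $g$ is injective, so $q=2^r$.

\textit{Part (b):} If $D_W(u)=W$ for all $u$, then every $\rho(W,W')$ vanishes and $\gamma(g)=0$. Suppose instead that every $W\ne0$ has a point $u$ with $D_W(u)\ne W$. A hyperplane $W'$ of $W$ containing $D_W(u)$ has $\rho(W,W')\ge2^{-r}$. So $\gamma(g)\ge2^{-r}$, which is at least $2^{1-s}$ unless $r=s$. If $r=s$, the parities are independent, and part (a) with $q=2$ gives the bound.

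\textit{Part (c):} Part (a) with $q=2$ gives $\gamma(g_s)\ge2^{1-s}$, and this is an equality for $s=1$ because $\gamma\le1$. For $s\ge2$, let $W$ be the subspace of vectors of even weight. The cell of $u$ consists of all vectors with the same weight as $u$. Suppose this weight is neither $0$ nor $s$. Then $D_W(u)$ contains every vector of weight two that has one coordinate in the support of $u$ and one outside it. These vectors are the edges of a connected graph on $s$ vertices, so they span $W$. The two remaining points have $D_W(u)=0$. Therefore
\begin{equation}\label{eq:slice}
\rho(W,W')=2^{1-s}\quad\text{for all } W'\subsetneq W,
\end{equation}
and $\gamma(g_s)=2^{1-s}$.

For the entropy rate, take any $W\neq0$ and a nonzero $t\in W$. Then
\[
H(g_s(u)\mid u+W)\ge H(g_s(u)\mid u+\{0,t\})=\Pr\left(g_s(u+t)\ne g_s(u)\right)\ge1/2 ,
\]
because a nonempty sum of independent uniform signs vanishes with probability at most $1/2$. Since $\dim W\le s$, we get $h(g_s)\ge1/(2s)$. \qed

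\medskip
\textit{The table:} Theorems \ref{thm:info} and \ref{thm:upper} imply that $\gamma\le h$, and clearly $h\le1$. The first two rows then follow from the lemma.

In the third row, the template equals $4$ at $000$, $-4$ at $111$ and $0$ elsewhere. Part (a) gives $\gamma\ge1/4$, and $W=\{000,111\}$ gives $h\le1/4$. So both rates equal $1/4$.

In the fourth row, the template is twice the majority of three signs. Its level sets are the Hamming balls of radius one about $000$ and $111$. Each affinely spans $\F^3$, so $\gamma=0$. The entropy $H(g(u)\mid u+W)$ is at least $1/2$ when $\dim W=1$ and equals $1$ when $\dim W=3$. When $\dim W=2$, every coset contains both values, so the entropy is at least that of a bit of mean $1/4$, which exceeds $2/3$. Hence $h=1/3$. For the efficient upper bound, note that majority on three bits is the quadratic $u_1u_2+u_1u_3+u_2u_3$ over $\F$. Distinct quadratics in $x$ differ on at least a quarter of the inputs, so linearization \cite{AG11} identifies $f$ from $O(n^2)$ samples. We can then evaluate $f$ anywhere, and the query algorithm of \cite{KM93} lists its four parities.

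In the last row, the label determines exactly $a$ and $a\cdot b$. Let $V=0\times\F^2$. If $W\not\subseteq V$, then $D_W(u)\subseteq W\cap V$, so $\rho(W,W\cap V)=1$. If $W$ is a line in $V$, then $\rho(W,0)=1/2$. If $W=V$, then $D_V(a,b)=0\times a^\perp$. This gives $\rho(V,0)=3/8$, and $\rho(V,W')=1/4$ for each line $W'$. Hence $\gamma=3/8$. The subspace $V$ also gives $h\le3/8$, so $h=3/8$.

\end{document}
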